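# Subgroup inference under arbitrary partitions: the oracle property and its exact limits

Claude

*Autonomous unpublished manuscript*

SUMMARY: When a treatment effect differs between latent subgroups of patients, the effects must be estimated together with the subgroups. For a linear model whose coefficients are constant on unknown blocks of a covariate space, Chen, Chen, Guo and Li showed that the oracle least-squares estimator, which knows the blocks, is with high probability a local minimizer of a fused criterion. This leaves open what can be achieved from the data alone. We answer the question for a fixed data-generating law. We construct an estimator that selects the numbers of groups consistently and is root-$n$ asymptotically normal for every measurable partition, in any dimension, with an unknown error distribution. It needs no boundary regularity and no classification rate. For bounded errors it is asymptotically equivalent to the oracle, however small the group differences. For errors near a Gaussian law, no estimator has this property for all partitions, and ours attains the smallest possible asymptotic distance from the oracle, constant included.

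KEY WORDS: Group membership prediction; Misclassification; Oracle property; Subgroup identification.

## 1. Introduction

A trial with a weak average effect may contain a group of patients who benefit substantially. Acting on such a finding requires a rule for recognizing these patients and a confidence interval for their effect. Both are usually learned from the same data, so the interval must allow for patients assigned to the wrong group.

One line of work specifies the form of the subgroup boundaries, as in change-plane regression (Li et al., 2021; Kang et al., 2022) and tree models (Xie et al., 2026). A second treats the boundary nonparametrically. Lee and Wang (2023) obtained root-$n$ normal coefficient estimators for a twice differentiable threshold curve by discarding observations near the estimated curve. A third uses fusion penalties (Ma and Huang, 2017). In this line, Chen, Chen, Guo and Li, hereafter CCGL, let each coefficient have its own covariate partition. Their main result, Theorem 2, states that the oracle estimator is a local minimizer of a nearest-neighbor fused criterion with probability tending to one.

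These results leave a gap. The local minimizer in CCGL is defined through the true memberships, and the theorem gives no rule for selecting it. Guarantees for estimators computed from the data rely on regular boundaries or sufficiently rare misclassification; see arXiv:2512.24223 for the misclassification rates that a two-stage refit tolerates. For a general partition no classification rate is available, and the bias of a refit can dominate its standard error.

In this paper, we use estimating equations that remain exactly unbiased whichever group a subject belongs to. Our contributions are as follows.

(a) We estimate the numbers of groups consistently and give an observable, vanishing bound on the error of membership prediction.

(b) We obtain root-$n$ asymptotic normality, with a consistent variance estimator, for every measurable partition. To our knowledge, this is the first such result.

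(c) For bounded errors, the same estimator is asymptotically equivalent to the oracle.

(d) Near Gaussian, logistic or Laplace errors, we show that oracle equivalence for all partitions is impossible, and that our estimator attains the exact lower bound.

Several ingredients have precedents. Multiplying the residuals of all regimes to eliminate the labels is due to Vidal et al. (2003), and Hojjatinia et al. (2020) corrected this product using noise moments. Moments free of latent heterogeneity underlie functional differencing (Bonhomme, 2012; Bonhomme et al., 2026). Chen et al. (2009) obtained root-$n$ inference with a misclassified discrete regressor when a fixed proxy is observed. Kitamura and Laage (2018) identified mixtures from the growth of ratios of moment generating functions, a device we also use. We also borrow kernel measures of residual dependence (Gretton et al., 2005; Sen and Sen, 2014), growing sets of moments (Chamberlain, 1987), sample splitting (Schick, 1986), and fine random perturbations for lower bounds at a fixed law (Ritov and Bickel, 1990).

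Section 2 gives the model, Section 3 the estimator, and Section 4 the theory. Section 5 discusses the scope of the results. All proofs are in the Supplementary Materials below.

## 2. Data and Model

We observe $n$ independent copies of $(Y,W)$, where $W=(X,Z,U)\in\mathbb R^q\times\mathbb R^p\times\mathbb R^r$ and $U$ may share variables with $X$. The model of CCGL is

$$Y=X^T\beta^0+Z^T\alpha^0(U)+\epsilon,\qquad \alpha_g^0(u)=\sum_{m=1}^{M_g^0}\theta^0_{gm}I(u\in\mathcal U^0_{gm}),\quad g=1,\dots,p. \tag{1}$$

For each $g$, the blocks $\mathcal U^0_{gm}$ form a Borel partition of $\mathbb R^r$ and have positive probability, and $\theta^0_{g1}<\dots<\theta^0_{gM^0_g}$. The blocks and their numbers are unknown. The law of $(Y,W)$ does not change with $n$.

Write $\vartheta=(\beta^T,\theta^T)^T\in\mathbb R^k$, where $k=q+\sum_gM_g^0$. The *label* $\lambda^0(u)$ lists the indices of the $p$ blocks containing $u$. Let $\mathcal L$ be the set of labels of positive probability, and let $L=|\mathcal L|$. For $l\in\mathcal L$, put $\theta_l=(\theta_{1l_1},\dots,\theta_{pl_p})^T$ and define $D_l(w)\in\mathbb R^k$ by

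$$D_l(w)^T\vartheta=x^T\beta+z^T\theta_l\quad\text{for all }\vartheta .$$

The true design vector is $D=D_{\lambda^0(U)}(W)$. Set $\mu=D^T\vartheta^0$ and $\Sigma=E(DD^T)$. The oracle estimator $\widehat\vartheta^{or}$ regresses $Y$ on $D$, and its influence function is $\varphi^{or}=\Sigma^{-1}D\epsilon$. Changing a subject's label to $l$ shifts the mean by

$$d_l(w)=z^T\{\theta^0_l-\alpha^0(u)\}.$$

Let $\mathcal D(w)=\{d_l(w):l\in\mathcal L\}$. We use the following conditions.

- **(C1)** $X$ and $Z$ are bounded. The error is independent of $W$, has mean zero and variance $\sigma^2$, and $\Phi(t)=Ee^{t\epsilon}$ is finite near zero.
- **(C2)** For some $\kappa>0$, $E\{X^Tb+Z^Ta(U)\}^2\ge\kappa\{|b|^2+E|a(U)|^2\}$ for all $b$ and all square-integrable $a(\cdot)$.
- **(C3)** $\mathrm{pr}\{d\in\mathcal D(W)\}<1$ for every $d\ne0$.
- **(C4)** Almost surely, distinct vectors among the $D_l(W)$ give distinct means $D_l(W)^T\vartheta^0$.

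Condition (C2) is a design condition. It implies $E(ZZ^T\mid U)\succeq\kappa I$ and $\Sigma\succ0$. Condition (C3) excludes a nonzero shift available to every subject, which could be confused with a change in the error law. Condition (C4) excludes accidental ties. It always holds for $p=1$, and by Fubini's theorem it holds for almost every $\vartheta^0$ under any design.

**Example 1.** (Two-arm trial) Let $Z\in\{0,1\}$, with $\mathrm{pr}(Z=1\mid X,U)$ bounded away from 0 and 1, and let $E(XX^T)\succ0$. Conditioning on the arm gives (C2), and $\mathcal D(W)=\{0\}$ in the control arm. Thus (C2)–(C4) hold for every partition and all coefficient values.

**Example 2.** (Continuous exposures) If $Z$ has a density, then (C3) and (C4) hold for every partition and all coefficient values.

## 3. Methodology

Split the sample into two halves, with sample averages $\mathbb E_1$ and $\mathbb E_2$. Everything before (6) is computed on the first half. If a step is undefined, the procedure returns zero; this has vanishing probability. Matrices carry the Frobenius norm.

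### 3.1 *Latent group structure detection*

Partition $\mathbb R^r$ into the dyadic cubes of side $2^{-j}$ in $[-j,j)^r$ and one exterior cell. Take the largest $j$ for which the number $N$ of cells is at most $n^{1/4}$. Let $(\widetilde\beta,\widetilde\alpha)$ minimize

$$\mathbb E_1\{Y-X^Tb-Z^Ta(U)\}^2+n^{-1/2}\Big(|b|^2+\sum_{C}|a_C|^2\Big)$$

over $b$ and over functions $a$ with a constant value $a_C$ on each cell $C$.

We assess this fit through the dependence left in its residuals. For a scalar $R$ and a vector $S\in\mathbb R^{2p}$, define

$$\chi(R,S)=\|\mathrm{cov}(e^{itR},e^{i\xi^TS})\|+\|\mathrm{cov}(R,e^{i\xi^TS})\|. \tag{2}$$

Here $\mathrm{cov}(A,B)=EAB-EA\,EB$, and the norms are in $L^2$ of the standard normal law of $(t,\xi)$. Let $\widehat\chi$ be the sample version for $R=Y-X^T\widetilde\beta-Z^T\widetilde\alpha(U)$ and $S=(Z,\widetilde\alpha(U))$. Put

$$\widehat\delta=(\widehat\chi+n^{-1/9})^{1/4}.$$

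Call $\widetilde\alpha(U_i)$ a *core value* if at least a fraction $\widehat\delta$ of the fitted values lie within distance $\widehat\delta$ of it. For each $g$, sort the $g$th coordinates of the core values and cut at gaps larger than $3\widehat\delta$. Let $\widehat M_g$ be the number of clusters, and let $\widetilde\theta_{g1}<\dots<\widetilde\theta_{g\widehat M_g}$ be their means. Each core value thereby receives a label, and these labels form $\widehat{\mathcal L}$. The remaining steps use $\widehat{\mathcal L}$ in place of $\mathcal L$.

### 3.2 *Group membership prediction*

For a subject with $U=u$, let $\widehat\lambda(u)$ be the label $l$ whose $\widetilde\theta_l$ is nearest to $\widetilde\alpha(u)$. With $\widetilde\vartheta=(\widetilde\beta^T,\widetilde\theta^T)^T$, define

$$\widehat D=D_{\widehat\lambda(U)}(W),\qquad \widetilde\epsilon=Y-\widehat D^T\widetilde\vartheta,\qquad \widehat\varphi^{or}=(\mathbb E_1\widehat D\widehat D^T)^{-1}\widehat D\widetilde\epsilon .$$

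### 3.3 *Post-group-recovery estimation*

Let

$$\Pi_\vartheta(y,w)=\prod_{v\in\{D_l(w):\,l\in\mathcal L\}}(y-v^T\vartheta),$$

where each distinct vector appears once, and denote its degree by $L(w)$. Let $h_1=1$, and let $h_2,h_3,\dots$ enumerate the indicators of dyadic cubes in the space of $W$. Take $J=\max(2,\lfloor\log\log n\rfloor)$ and $\eta=(\vartheta,\nu_2,\dots,\nu_J)$. For $i,j\le J$, define

$$\psi_{ij}(y,w;\eta)=h_i(w)\Big(1+\sum_{m=2}^J\nu_m\partial_y^m\Big)\{y^{j-L(w)}\Pi_\vartheta(y,w)\} \tag{3}$$

if $j\ge L(w)$, and $\psi_{ij}=0$ otherwise. Stack these functions in $\Psi(\eta)=\Psi_J(\eta)$.

The true $\nu_j^0$ are defined by $1/\Phi(t)=1+\sum_{j\ge2}\nu^0_jt^j$. For a polynomial $Q$, we have $EQ(y+\epsilon)=\Phi(\partial_y)Q(y)$. At $\eta^0$, the operator in (3) therefore undoes averaging over the error. Since $\Pi_{\vartheta^0}$ vanishes at every group mean, $\Psi(\eta^0)$ has conditional mean zero under every label.

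Let $\widetilde\nu_j$ be the coefficient of $t^j$ in $1/\mathbb E_1e^{t\widetilde\epsilon}$. Choose $\bar\eta=(\bar\vartheta,\bar\nu)$ to minimize, within $1/n$,

$$|\vartheta-\widetilde\vartheta|+\sum_{j=2}^J2^{-j}\min(|\nu_j-\widetilde\nu_j|,1)\quad\text{subject to}\quad|\mathbb E_1\Psi(\eta)|\le n^{-2/5}. \tag{4}$$

Put $\widehat G=\mathbb E_1\partial_\eta\Psi(\bar\eta)$. Let the $k\times J^2$ matrix $\widehat\Lambda$ solve the quadratic program

$$\min_\Lambda\ \mathbb E_1|\Lambda\Psi(\bar\eta)-\widehat\varphi^{or}|^2+n^{-1/10}|\Lambda|^2\quad\text{subject to}\quad\Lambda\widehat G=-(I_k,0). \tag{5}$$

Now use the second half to compute

$$\widehat\vartheta^{(1)}=\bar\vartheta+\widehat\Lambda\,\mathbb E_2\Psi(\bar\eta). \tag{6}$$

Exchanging the halves gives $\widehat\vartheta^{(2)}$. The final estimator and its variance estimator are

$$\widehat\vartheta=\tfrac12(\widehat\vartheta^{(1)}+\widehat\vartheta^{(2)}),\qquad \widehat V=\widehat\Lambda\,\mathbb E_1\{\Psi(\bar\eta)\Psi(\bar\eta)^T\}\widehat\Lambda^T .$$

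## 4. Theoretical properties

We first treat the group structure, then the coefficients, and finally optimality.

**THEOREM 1.** *Under (C1)–(C3), $\widehat\delta\to0$ in probability. With probability tending to one, $\widehat M_g=M_g^0$ for all $g$, $\widehat{\mathcal L}=\mathcal L$, and a new subject satisfies*

$$\mathrm{pr}\{\widehat\lambda(U)\ne\lambda^0(U)\mid\text{data}\}\le\widehat\delta .$$

**REMARK 1.** The procedure needs no bound on the number of groups, their sizes or their separation.

To describe the limit of $\widehat\vartheta$, let $\mathcal H$ consist of the polynomials $\psi(y,w)$ in $y$, with bounded measurable coefficients, such that

$$E\psi\{D_l(w)^T\vartheta^0+\epsilon,w\}=0\quad\text{for all }l\in\mathcal L\text{ and almost every }w.$$

Primes and superscripts $(j)$ denote derivatives in $y$. Define the affine set

$$\mathcal I=\{\varphi\in\mathcal H^k:\ E(\varphi'D^T)=I_k,\ \ E\varphi^{(j)}=0\text{ for all }j\ge2\}.$$

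Lemma 3 shows that $\mathcal I$ is nonempty. Let $\varphi^*$ be the $L^2$ projection of $\varphi^{or}$ on its closure, and put

$$V=\mathrm{var}(\varphi^*),\qquad\Gamma=\mathrm{var}(\varphi^*-\varphi^{or}).$$

**THEOREM 2.** *Assume (C1)–(C4), with arbitrary Borel partitions in (1).*

*(1) We have $\widehat V\to V$ in probability and*

$$\widehat\vartheta-\vartheta^0=\frac1n\sum_{i=1}^n\varphi^*(Y_i,W_i)+o_P(n^{-1/2}). \tag{7}$$

*Hence $\sqrt n(\widehat\vartheta-\vartheta^0)\to_DN(0,V)$ and $\sqrt n(\widehat\vartheta-\widehat\vartheta^{or})\to_DN(0,\Gamma)$.*

*(2) If $\epsilon$ is bounded, then $\Gamma=0$. Thus*

$$\widehat\vartheta=\widehat\vartheta^{or}+o_P(n^{-1/2}),\qquad V=\sigma^2\Sigma^{-1}.$$

**REMARK 2.** Part (2) gives a specified estimator the limit law that Theorem 2 and Corollary 1 of CCGL give to an unspecified local minimizer. The boundaries may have positive measure, and the outcome distributions of the groups may overlap almost completely. The estimator is not told whether the errors are bounded.

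We next show that a nonzero $\Gamma$ reflects a real limit. The additional condition holds for Gaussian, logistic and Laplace errors whenever $U$ has a continuous coordinate.

- **(C5)** The law of $U$ has no atoms. The error has a positive, absolutely continuous density $f$ with $\int f'^2/f<\infty$, and $d\mapsto f(\cdot-d)/\sqrt f$ is continuous from $\mathbb R$ to $L^2(\mathbb R)$.

Fix a law $P_0$ satisfying (C1)–(C5), with error density $f_0$ and label set $\mathcal L$. Let $\mathfrak M$ be the family of laws of the form (1) indexed by $(\vartheta,\lambda,\rho,\omega)$, where:

- $\vartheta$ has strictly ordered group coefficients, and $\lambda:\mathbb R^r\to\mathcal L$ takes each value with positive probability;
- the error density $\rho f_0$ has mean zero, where $\rho$ is bounded away from zero and belongs to $C_b^1$, the bounded functions with bounded continuous derivative;
- $W$ has density $\omega$ relative to its law under $P_0$, where $\omega$ is bounded, bounded away from zero, and $E_0(\omega\mid U)=1$.

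Give $\mathfrak M$ the distance

$$|\vartheta-\vartheta_1|+\mathrm{pr}\{\lambda(U)\ne\lambda_1(U)\}+\|\rho-\rho_1\|_{C^1_b}+\|\omega-\omega_1\|_\infty .$$

It is an open subset of a complete metric space. A set is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem, residual sets are dense.

**THEOREM 3.** *There is an open neighborhood $\mathfrak N$ of $P_0$ with the following property. Let $T_n$ be any sequence of estimators, let $a\in\mathbb R^k$, and let $\ell$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. For a residual set of $P\in\mathfrak N$, conditions (C1)–(C5) hold and*

$$\limsup_{n\to\infty}E_P\,\ell\{\sqrt n\,a^T(T_n-\widehat\vartheta^{or})\}\ \ge\ E\,\ell\{N(0,a^T\Gamma(P)a)\}. \tag{8}$$

By Theorem 2, $\widehat\vartheta$ attains equality in (8) at every such $P$. Both bounds concern a fixed law.

**COROLLARY 1.** *If $L\ge2$, then $\Gamma\ne0$ under (C1)–(C5). In this case no estimator is $\widehat\vartheta^{or}+o_P(n^{-1/2})$ at every law in $\mathfrak N$ satisfying these conditions. Nor can any procedure recover all sample memberships, with probability tending to one, at every such law.*

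**COROLLARY 2.** *Replace $\widehat\varphi^{or}$ in (5), and $\varphi^{or}$ in the definition of $\varphi^*$, by zero. Then (7) still holds, and Theorem 3 holds with $\vartheta(P)$ and $V(P)$ in place of $\widehat\vartheta^{or}$ and $\Gamma(P)$. This variant is therefore optimal, in the same sense, for estimating the coefficients themselves.*

**REMARK 3.** Corollary 1 does not contradict CCGL. It shows that no rule based on the data can select their oracle local minimizer for all partitions.

**REMARK 4.** The unavoidable loss can be very small. Take $Z=1$, no $X$, standard normal errors, and two groups with probabilities $p_1,p_2$ and gap $\Delta$. Then

$$\frac{V_{11}}{\mathrm{var}(\varphi_1^{or})}=1+\frac{\Delta^2A}{p_2(A^2-B^2)},\qquad A=e^{\Delta^2}-1-\Delta^2,\quad B=e^{-\Delta^2}-1+\Delta^2, \tag{9}$$

whatever the shape of the groups. For equal group probabilities, the ratio is about $1.16$, $1.002$ and $1.000004$ at $\Delta=2,3,4$.

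## 5. Discussion

Root-$n$ inference on subgroup coefficients does not require regular subgroup boundaries. Whether the oracle can be matched for all partitions depends on the error law. It can for bounded errors, while near a Gaussian law the exact loss is $\Gamma$.

The results are pointwise in the law. They use bounded regressors, independent errors and the nondegeneracy conditions (C3) and (C4). They do not cover the growing dimensions or shrinking gaps that CCGL allow in their local-minimizer statement. Our comparison is with the main text of that paper, as we have not consulted its supplement. The tuning sequences were chosen for the proofs, and we make no claim about finite-sample performance.

## Supplementary materials

Throughout, $C$ denotes a constant that may depend on the law but not on $n$.

### A1. Proof of Theorem 1

Let $(\beta_n,a_n)$ be the unpenalized population least-squares fit on the cells of Section 3.1, with $a_n=0$ on null cells. Put

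$$e_n=\mu-X^T\beta_n-Z^Ta_n(U),\quad v_n=Ee_n^2,\quad R_n=\epsilon+e_n,\quad S_n=(Z,a_n(U)),$$

and let $\chi_n=\chi(R_n,S_n)$. Let $b_0$ be the smallest distance between the $\theta_l^0$, with $b_0=1$ if $L=1$.

**LEMMA 1.** *We have $\chi_n\to0$, and $v_n\le C\chi_n$ for all large $n$.*

*Proof.* The partitions are nested and generate the Borel sets, so martingale convergence gives $v_n\to0$. By (C2),

$$|\beta_n-\beta^0|^2+E|a_n-\alpha^0|^2\le v_n/\kappa. \tag{10}$$

The cellwise normal equations and $E(ZZ^T\mid U)\succeq\kappa I$ show that $a_n$, and hence $e_n$, is uniformly bounded. Both covariances in (2) vanish when $R=\epsilon$, so $\chi_n\le Cv_n^{1/2}\to0$.

Suppose that $v_n>0$ and $\chi_n/v_n\to0$ along a subsequence. Let $\Omega_n$ be the law of $(S_n,e_n)$ under the probability measure $e_n^2\,dP/v_n$. These laws are supported in one compact set, so we may assume $\Omega_n\to\Omega$ weakly. Write $(S,d)$ for the coordinates, and let $k_t(d)=(e^{itd}-1-itd)/d^2$, extended continuously at zero. Independence of the error gives

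$$\mathrm{cov}(e^{itR_n},e^{i\xi^TS_n})=Ee^{it\epsilon}\Big[it\,\mathrm{cov}(R_n,e^{i\xi^TS_n})+\mathrm{cov}\{e_n^2k_t(e_n),e^{i\xi^TS_n}\}\Big].$$

Divide by $v_n$ and pass to the limit. With $S^0=(Z,\alpha^0(U))$, we obtain

$$\int k_t(d)e^{i\xi^TS}\,d\Omega=Ee^{i\xi^TS^0}\int k_t(d)\,d\Omega .$$

This holds for almost all $(t,\xi)$ with $t$ near zero, and then for all of them by continuity. Expanding in $t$ gives the same factorization with any power of $d$ in place of $k_t(d)$. Thus $\Omega$ is the product of the law of $S^0$ and a law $\Omega^{(2)}$ for $d$.

Write $S=(z,a)$. Under $\Omega_n$,

$$\min_l|d-z^T(\theta_l^0-a)|\le C|\beta_n-\beta^0|,$$

so this minimum is zero under $\Omega$. By Fubini's theorem, $\mathrm{pr}\{d\in\mathcal D(W)\}=1$ for $\Omega^{(2)}$-almost every $d$. Condition (C3) forces $\Omega^{(2)}$ to be the point mass at zero. Consequently $Ee_n^4/v_n\to0$.

Now let $A_n=\{|a_n(U)-\alpha^0(U)|\ge b_0/2\}$. Rounding $a_n$ to the nearest $\theta^0_l$, and using $\beta^0$, gives a competing fit that is exact off $A_n$. Hence $v_n\le C\,\mathrm{pr}(A_n)$. On $A_n$,

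$$E(e_n^2\mid U)^{1/2}\ge\sqrt\kappa\,b_0/2-C|\beta_n-\beta^0|.$$

Jensen's inequality gives $\mathrm{pr}(A_n)\le CEe_n^4$ for large $n$. Thus $v_n\le CEe_n^4$, a contradiction. ∎

We turn to the sample fit. Let $F$ be its regressor vector, $c_n$ the coefficient vector of $(\beta_n,a_n)$, and $x$ the fitted vector minus $c_n$. Only one cell is active per subject, so $|F|\le C$. Therefore $\mathbb E_1FR_n$ and $(\mathbb E_1-E)FF^T$ have norm $O_P(n^{-1/2})$. Also $|c_n|^2\le CN$. The normal equations give

$$x^T(\mathbb E_1FF^T+n^{-1/2}I)x\le n^{1/2}|\mathbb E_1FR_n-n^{-1/2}c_n|^2=O_P(Nn^{-1/2}).$$

It follows that $|x|^2=O_P(N)$ and $x^TE(FF^T)x=O_P(n^{-1/4})$. By (C2),

$$|\widetilde\beta-\beta_n|^2+\int|\widetilde\alpha-a_n|^2dP=O_P(n^{-1/4}).$$

The same bound holds for $\mathbb E_1|\widetilde\alpha-a_n|^2$, because the cell frequencies are uniformly within $O_P(n^{-1/2})$ of their probabilities.

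The Lipschitz bound for complex exponentials and the Cauchy–Schwarz inequality now give $\widehat\chi=\chi_n+O_P(n^{-1/8})$. Hence $\widehat\delta\to0$ in probability, and $\chi_n\le\widehat\delta^4$ with probability tending to one. Lemma 1 and (10) yield

$$\int|\widetilde\alpha-\alpha^0|^2dP+\mathbb E_1|\widetilde\alpha-\alpha^0|^2=O_P(\widehat\delta^4). \tag{11}$$

The following statements hold with probability tending to one. The fraction of fitted values with error above $\widehat\delta/2$ is $O_P(\widehat\delta^2)$, and so is less than $\widehat\delta$. Every core value is therefore within $3\widehat\delta/2$ of some $\theta^0_l$. Conversely, for each $l\in\mathcal L$, a fraction bounded away from zero of the fitted values lie within $\widehat\delta/2$ of $\theta^0_l$, and these are core values. The clustering thus returns $M_g^0$ and $\mathcal L$, and $\widetilde\vartheta$ is consistent.

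A wrong label then requires $|\widetilde\alpha-\alpha^0|\ge b_0/4$. By (11), both the sample and the population misclassification rates are $O_P(\widehat\delta^4)$. ∎

### A2. Structure of the moment equations

Let $\mathcal A=\Phi(\partial_y)$, an invertible operator on polynomials. For any polynomial $\psi$,

$$E\{\psi^{(m)}(Y,W)\mid W\}=(\mathcal A\psi)^{(m)}(\mu,W).$$

The function $\psi_{ij}$ involves $\nu_m$ only for $m\le j$, so it is defined for all $i,j$ without reference to $J$.

**LEMMA 2.** *Let $s\in L^2(P)$ and $b\in\mathbb R^k$, and let $c(t)=\sum_{m\ge2}c_mt^m$ be a formal series. Suppose that every $\psi=\psi_{ij}(\eta^0)$ satisfies*

$$E(s\psi)=b^TE(D\psi')+\sum_{m\ge2}c_mE\psi^{(m)}. \tag{12}$$

*Then there are measurable weights $\pi_d(w)$, $d\in\mathcal D(w)$, such that for almost every $w$ and all $t$ near zero,*

$$\frac{E(se^{t\epsilon}\mid W=w)}{\Phi(t)}=t\,b^TD(w)+c(t)+\sum_{d\in\mathcal D(w)}\pi_d(w)e^{td}. \tag{13}$$

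*If $s=0$ or $\epsilon$ is bounded, then almost surely $\pi_d(W)=0$ for all $d\ne0$.*

*Proof.* An integrable function orthogonal to every $h_i$ vanishes. Hence (12) holds conditionally on almost every $w$, simultaneously for all $\psi_{1j}$. For such $w$, the linear functional

$$Q\mapsto E\{s\,(\mathcal A^{-1}Q)(Y)\mid w\}-b^TD\,Q'(\mu)-\sum_mc_mQ^{(m)}(\mu)$$

vanishes on polynomial multiples of $\Pi_{\vartheta^0}(\cdot,w)$. By (C4), this polynomial has the simple roots $\mu+d$, $d\in\mathcal D(w)$. The functional therefore equals $\sum_d\pi_d(w)Q(\mu+d)$. The weights are its values on the Lagrange basis, so they are measurable.

Taking $Q=(y-\mu)^j/j!$ gives the coefficient of $t^j$ in (13). All terms other than $c$ are analytic near zero, so $c$ is too.

For the last assertion, set $\pi_d(w)=0$ when $d\notin\mathcal D(w)$. Subtract (13) at two points $w,w_1$. The right side becomes

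$$t\,b^T\{D(w)-D(w_1)\}+\sum_d\{\pi_d(w)-\pi_d(w_1)\}e^{td}. \tag{14}$$

If $s=0$, this function vanishes identically. If $\epsilon$ is bounded, the subtracted identity extends analytically to all real $t$. Let $e_+$ be the essential supremum of $\epsilon$. As $t\to\infty$,

$$|E(se^{t\epsilon}\mid w)|\le E(|s|\mid w)e^{te_+},\qquad\Phi(t)=e^{te_++o(t)}.$$

The essential infimum gives the analogous bounds as $t\to-\infty$. In either case, (14) is at most $e^{o(|t|)}$ in absolute value, so its terms with $d\ne0$ vanish.

Thus $\pi_d(w)=\pi_d(w_1)$ for all $d\neq0$ and all $w,w_1$ in a set of probability one. A nonzero common value would put $d$ in $\mathcal D(W)$ almost surely, contrary to (C3). ∎

Write $G_J=E\partial_\eta\Psi_J(\eta^0)$.

**LEMMA 3.** *There is $J_0\ge\max(L,2)$ such that $G_J$ has full column rank for all $J\ge J_0$. A function $\Lambda\Psi_J(\eta^0)$ belongs to $\mathcal I$ if and only if $\Lambda G_J=-(I_k,0)$. As $J$ varies, these functions are dense in $\mathcal I$.*

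*Proof.* Put $Q_\vartheta=h_iy^{j-L(w)}\Pi_\vartheta$ and $\psi=\mathcal A^{-1}Q_{\vartheta^0}$. The factor $y-D^T\vartheta^0$ vanishes at $\mu$, so $\partial_\vartheta Q_{\vartheta^0}(\mu)=-Q_{\vartheta^0}'(\mu)D$. The derivative of $E\psi_{ij}(\eta)$ at $\eta^0$ in direction $(b,\dot\nu)$ is therefore

$$-b^TE(D\psi')+\sum_{m\ge2}c_mE\psi^{(m)},\qquad c(t)=\Phi(t)\sum_{m\ge2}\dot\nu_mt^m. \tag{15}$$

The map $\dot\nu\mapsto c$ is triangular with unit diagonal. This proves the second assertion.

Suppose (15) vanishes for all $i,j$. Lemma 2 with $s=0$ gives $-t\,b^TD+c(t)+\pi_0(W)=0$. Hence $b^TD=0$ and $c=0$, so $b=0$ and $\dot\nu=0$.

For $J\ge\max(L,2)$, deleting the last coordinate maps $\ker G_{J+1}$ into $\ker G_J$. This map is injective, since $\nu_{J+1}$ has coefficient $(J+1)!$ in $\psi_{1,J+1}$. The kernel dimensions eventually stabilize, after which the maps are bijective. A nonzero element would then extend to a direction annihilating every equation, which we have excluded. This proves the first assertion.

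Finally, let $\varphi\in\mathcal I$ have degree at most $J$, where $J\ge J_0$. By (C4), $\mathcal A\varphi$ is divisible by the monic polynomial $\Pi_{\vartheta^0}$. Thus $\varphi=\sum_{j\le J}b_j(w)\psi_{1j}(\eta^0)$ with bounded $b_j$. Approximate the $b_j$ in $L^2$ by finite combinations of the $h_i$. The resulting functions converge to $\varphi$, and their violations of the finitely many nontrivial constraints tend to zero. Since $G_J$ has full column rank, a vanishing combination of the entries of $\Psi_J(\eta^0)$ restores the constraints. ∎

**LEMMA 4.** *For $a\in\mathbb R^k$, the function $s=a^T(\varphi^{or}-\varphi^*)$ satisfies (12) for some $b$ and $c$. The weights in (13) satisfy $\sum_d\pi_d=0$ and*

$$a^T\Gamma a=Es^2=a^T\Sigma^{-1}E\Big\{D\sum_d\pi_d(W)d\Big\}. \tag{16}$$

*Proof.* Consider the linear map $\psi\mapsto(ED\psi',E\psi'',E\psi''',\dots)$ from $\mathcal H$ into the finitely supported sequences. By the definition of projection, $s$ is orthogonal to its kernel. Hence $\psi\mapsto E(s\psi)$ factors through this map. A linear extension to all finitely supported sequences gives (12) on $\mathcal H$.

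In particular, $E(s\,a^T\varphi)=a^Tb$ for $\varphi\in\mathcal I$, and so also for $\varphi^*$. Since $E(s\mid W)=0$, the first two coefficients of (13) give

$$\sum_d\pi_d=0,\qquad E(s\epsilon\mid W)=b^TD+\sum_d\pi_dd.$$

Substituting in $Es^2=E(s\,a^T\varphi^{or})-a^Tb$ proves (16). ∎

### A3. Proof of Theorem 2

For bounded errors, Lemma 2 and (16) give $\Gamma=0$. It remains to prove part (1). We work on the event, determined by the first half, that the group structure is correct.

Write $\widetilde O_P(x_n)$ for a quantity that is $O_P(x_nn^\gamma)$ for every $\gamma>0$. Analyticity gives $|\nu_j^0|\le C^j$. For $|\eta-\eta^0|\le1$, the entries of $\Psi$ and their first two $\eta$-derivatives are bounded by $e^{CJ^2}(1+|Y|)^J$. Moreover,

$$E(1+|Y|)^{4J}\le e^{CJ^2},\qquad e^{CJ^3}=n^{o(1)}.$$

By Chebyshev's inequality, the sample means of $\Psi(\eta^0)$ and $\partial_\eta\Psi(\eta^0)$ are within $\widetilde O_P(n^{-1/2})$ of their expectations. So are the sample second moments of $(\Psi(\eta^0),\varphi^{or})$.

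*Step 1: the preliminary rate.* With probability tending to one, $\eta^0$ is feasible in (4). Section A1 shows that $\widetilde\vartheta$ is consistent and that the sample misclassification rate vanishes. Each fixed moment of $\widetilde\epsilon$, and thus each fixed $\widetilde\nu_j$, is therefore consistent. The objective in (4) at $\eta^0$ tends to zero, so each fixed coordinate of $\bar\eta$ is consistent.

The equations with $i,j\le J_0$ involve only $(\vartheta,\nu_2,\dots,\nu_{J_0})$. Their sample Jacobian converges to $G_{J_0}$ uniformly on the segment from $\eta^0$ to $\bar\eta$. By Lemma 3, these coordinates have error $O_P(n^{-2/5})$.

For $J_0<j\le J$, set $\nu_0=1$ and $\nu_1=0$, and write

$$\mathbb E_1\psi_{1j}(\eta)=j!\,\nu_j+\sum_{m<j}\nu_m\gamma_{jm}(\vartheta).$$

With probability tending to one, all the $\gamma_{jm}$ are bounded and Lipschitz near $\vartheta^0$ with constant $e^{CJ^2}$. Subtracting the equations at $\bar\eta$ and $\eta^0$ gives

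$$|\bar\nu_j-\nu^0_j|\le e^{CJ^2}\Big\{n^{-2/5}+|\bar\vartheta-\vartheta^0|+\max_{m<j}|\bar\nu_m-\nu_m^0|\Big\}.$$

Induction yields $|\bar\eta-\eta^0|=\widetilde O_P(n^{-2/5})$, and hence $\widehat G-G_J=\widetilde O_P(n^{-2/5})$. The same forward substitution shows that $|x|\le e^{CJ^3}|G_Jx|$ for every $x$. The Moore–Penrose left inverses $G_J^+$ and $\widehat G^+$ are therefore $\widetilde O_P(1)$.

*Step 2: the influence function.* Let $\|\cdot\|_n$ and $\|\cdot\|$ be the $L^2$ norms under $\mathbb E_1$ and $P$. Section A1 gives $\|\widehat\varphi^{or}-\varphi^{or}\|_n=o_P(1)$. Suppose that random matrices satisfy $|\Lambda|=O_P(n^{1/20})$ and $|\Lambda_1-\Lambda|=\widetilde O_P(n^{-7/20})$. Step 1 and the second-moment bound imply

$$\|\Lambda\Psi(\bar\eta)-\widehat\varphi^{or}\|_n=\|\Lambda_1\Psi(\eta^0)-\varphi^{or}\|+o_P(1). \tag{17}$$

Fix a finite combination $\varphi=\Lambda_0\Psi(\eta^0)\in\mathcal I$, padding $\Lambda_0$ with zeros as $J$ grows. The matrix $\Lambda_0+\Lambda_0(G_J-\widehat G)\widehat G^+$ is feasible in (5). By (17), its objective value is $\|\varphi-\varphi^{or}\|^2+o_P(1)$. By the density in Lemma 3, the minimum in (5) is at most $\mathrm{tr}\,\Gamma+o_P(1)$. In particular, $|\widehat\Lambda|=O_P(n^{1/20})$.

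Conversely, put $\Lambda_1=\widehat\Lambda+\widehat\Lambda(\widehat G-G_J)G_J^+$. Then $\Lambda_1\Psi(\eta^0)\in\mathcal I$. By Pythagoras' theorem and (17),

$$\|\Lambda_1\Psi(\eta^0)-\varphi^*\|^2=\|\Lambda_1\Psi(\eta^0)-\varphi^{or}\|^2-\mathrm{tr}\,\Gamma=o_P(1).$$

Thus $\|\widehat\Lambda\Psi(\eta^0)-\varphi^*\|=o_P(1)$. The same second-moment approximation gives $\widehat V\to V$.

*Step 3: the update.* Taylor expansion gives

$$\mathbb E_2\Psi(\bar\eta)=\mathbb E_2\Psi(\eta^0)+\widehat G(\bar\eta-\eta^0)+\widetilde O_P(n^{-4/5}).$$

The constraint in (5) cancels the preliminary error, leaving

$$\widehat\vartheta^{(1)}-\vartheta^0=\mathbb E_2\widehat\Lambda\Psi(\eta^0)+\widetilde O_P(n^{-3/4}).$$

Given the first half, $\widehat\Lambda\Psi(\eta^0)-\varphi^*$ has mean zero and variance $o_P(1)$. The right side is therefore $\mathbb E_2\varphi^*+o_P(n^{-1/2})$. Averaging over the halves proves (7). Both normal limits follow from the central limit theorem and the usual expansion of $\widehat\vartheta^{or}$. ∎

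### A4. Proof of Theorem 3

We use two standard facts (van der Vaart, 1998, Lemma 25.14 and Chapters 8–9; Le Cam and Yang, 2000). First, along a path that is differentiable in quadratic mean with score $s$, the log likelihood ratio at $t=n^{-1/2}$ is $n^{-1/2}\sum_is_i-Es^2/2+o_P(1)$. Second, suppose experiments indexed by $\tau$ in a finite set $I$ converge to the experiment $N(\tau,v)$. Then the lower limit of the maximum risk for estimating $B\tau$ is at least the minimax risk in the limit experiment. The supremum of these minimax risks over finite $I\subset\mathbb R$ is $E\ell\{N(0,B^2v)\}$.

*Step 1: reduction to a local bound.* Conditions (C1), (C2) and (C5) hold throughout $\mathfrak M$.

Condition (C3) holds on an open neighborhood $\mathfrak N$ of $P_0$. Otherwise there are laws $P_j\to P_0$, each with a nonzero shift $d_j$ available almost surely. Along a subsequence, $d_j\to d$, and almost surely the labels eventually agree with those of $P_0$. For almost every $w$, some $l$ then satisfies $d_j=(D_l-D)^T\vartheta_j$ infinitely often. Hence $D_l\ne D$ and $d=d_l(w)$ under $P_0$. Condition (C4) gives $d\ne0$, contradicting (C3) at $P_0$.

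The values of $\vartheta$ for which a tie in (C4) has $P_0$-probability at least $1/j$ form a closed Lebesgue-null set. So (C4) defines a dense $G_\delta$ subset $\mathfrak N^*$ of $\mathfrak N$.

Write $\mathcal R_n(P)$ for the risk on the left of (8) and $\mathcal R(P)$ for the right side. The joint law of the observations and their labels is continuous in total variation, so $\mathcal R_n$ is continuous on $\mathfrak M$.

The function $\mathcal R$ is upper semicontinuous on $\mathfrak N^*$. Indeed, by Lemma 3, $a^T\Gamma a$ is the infimum of $E\{a^T(\Lambda\Psi_J-\varphi^{or})\}^2$ over $J\ge J_0$ and $\Lambda G_J=-(I_k,0)$. For fixed $J$, these moments and $G_J$ are continuous in $P$. Full column rank lets any feasible $\Lambda$ be continued continuously to nearby laws.

It follows that the sets

$$O_j=\bigcup_{n\ge j}\{P\in\mathfrak N^*:\mathcal R_n(P)>\mathcal R(P)-1/j\}$$

are open in $\mathfrak N^*$. We shall prove that, for every $P\in\mathfrak N^*$ and every open neighborhood $\mathcal V$ of $P$,

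$$\liminf_n\sup_{P_1\in\mathcal V}\mathcal R_n(P_1)\ge\mathcal R(P). \tag{18}$$

Together with the continuity properties above, (18) makes each $O_j$ dense. Their intersection is then residual, and (8) holds on it.

Fix $P$, and let all notation refer to this law. We may assume $a^T\Gamma a>0$.

*Step 2: a least favorable direction.* Take $s,b,c,\pi$ from Lemma 4. Write $s_f=-f'/f$ and $f_d=f(\cdot-d)$. For small $t$,

$$E\{s_f(\epsilon)e^{t\epsilon}\}=t\Phi(t),\qquad E\{(f_d/f)(\epsilon)e^{t\epsilon}\}=e^{td}\Phi(t).$$

By (13), the function $s-b^TDs_f-\sum_d\pi_df_d/f$ of the error has transform $c(t)\Phi(t)$ for almost every $w$. By uniqueness of Laplace transforms, it is a single function $\zeta\in L^2(f)$. Since $c(t)=O(t^2)$, we have $E\zeta=E\epsilon\zeta=0$.

Share each $\pi_d$ equally among the labels with shift $d$. Using $\sum_d\pi_d=0$ and (16), we obtain

$$s=b^TDs_f+\zeta+\sum_l\pi_l(W)(f_{d_l}/f-1),\qquad B:=a^T\Sigma^{-1}E\Big\{D\sum_l\pi_ld_l\Big\}=Es^2. \tag{19}$$

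Here and below, sums run over $l\ne\lambda(U)$.

Set all $\pi_l$ to zero where $\max_l|\pi_l|$ exceeds a large constant. Approximate $\zeta$ in $L^2(f)$ by a $C_b^1$ function with the same two zero moments. The sum in $s$ is square integrable, and the sum in $B$ is integrable, so these changes alter $Es^2$ and $B$ arbitrarily little. We may therefore use a direction of the form (19) with bounded $\pi_l$, with $\zeta\in C_b^1$, and with $B^2/Es^2$ arbitrarily close to $a^T\Gamma a$.

*Step 3: random labels.* Fix a finite $I\subset\mathbb R$ and a constant $H>\sup_{\tau\in I,l,w}|\tau\pi_l(w)|$. Put $t=n^{-1/2}$. For $\tau\in I$, define an auxiliary law with the same distribution of $W$, coefficients $\vartheta_\tau=\vartheta+t\tau b$, and error density $f^t=f(1+t\tau\zeta)$. A subject receives the label $l\neq\lambda(u)$ with probability

$$p_l(w)=t\{H+\tau\pi_l(w)\},$$

and keeps its label with the remaining probability $p_{\lambda(u)}(w)$.

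We check differentiability in quadratic mean. In terms of $e=y-\mu$, the density $q_t(e)=f^t(e-t\tau b^TD)$ is differentiable with score $\tau(b^TDs_f+\zeta)$, because $f$ has finite Fisher information. The auxiliary conditional density is $q_t(1+tu_t)$, where

$$u_t=\sum_l(H+\tau\pi_l)\{f^t(e-d_l-t\tau b^TD_l)/q_t(e)-1\}.$$

By (C5) and boundedness of the regressors, $\sqrt{q_t}\,u_t\to\sqrt f\,u_0$ in $L^2$, jointly in $(e,w)$. Hence

$$\frac{\sqrt{q_t(1+tu_t)}-\sqrt{q_t}}t=\frac{\sqrt{q_t}\,u_t}{1+\sqrt{1+tu_t}}\to\frac{\sqrt f\,u_0}2\quad\text{in }L^2 .$$

The total score is $H\sum_l(f_{d_l}/f-1)+\tau s$. Its first term does not depend on $\tau$, so the experiments converge to one equivalent to $N(\tau,1/Es^2)$, $\tau\in I$, whatever the value of $H$.

Let $\check\vartheta$ be least squares using the labels of $P$. It is a statistic in these experiments. The oracle instead uses the design $D^\dagger$ of the realized labels, and $\mathrm{pr}(D^\dagger\ne D)=O(t)$. The sums

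$$t\sum_i(D_i^\dagger-D_i)\epsilon_i\qquad\text{and}\qquad t\sum_iD_i(D_i^\dagger-D_i)^T\vartheta_\tau$$

have variances $O(t)$. The first has mean zero, and the mean of the second tends to $E\{D\sum_l(H+\tau\pi_l)d_l\}$. Both sample Gram matrices tend to $\Sigma$. Therefore

$$\sqrt n\,a^T(T_n-\widehat\vartheta^{or})=\{\sqrt n\,a^T(T_n-\check\vartheta)+B_0\}+\tau B+o_P(1), \tag{20}$$

where $B_0$ does not depend on $\tau$. The term in braces is an estimator of $-\tau B$, and $\ell$ is uniformly continuous. Choosing first the direction and then $I$, we obtain an asymptotic lower bound on the maximum auxiliary risk that is arbitrarily close to $\mathcal R(P)$, for every admissible $H$.

*Step 4: deterministic partitions.* Since $U$ has no atoms, we can partition its space into finitely many Borel cells of probability at most $n^{-3}$. Attach an independent uniform variable $\xi_C$ to each cell. Let $\bar p_l(u)=E\{p_l(W)\mid U=u\}$, and divide $[0,1]$ into consecutive intervals of these lengths. For $u\in C$, let $\lambda_\xi(u)$ be the label whose interval contains $\xi_C$.

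Let $P_{\tau,\xi}$ be the law of the form (1) with coefficients $\vartheta_\tau$, error density $f^t$, labels $\lambda_\xi$, and covariate density

$$\omega_\xi(w)=\omega(w)\,p_{\lambda_\xi(u)}(w)/\bar p_{\lambda_\xi(u)}(u).$$

The law of $U$ is unchanged. With probability at least $1-1/n$, the $U_i$ occupy distinct cells. On that event, averaging over $\xi$ reproduces exactly the auxiliary joint law of the observations and labels. The average of $\mathcal R_n(P_{\tau,\xi})$ thus differs from the auxiliary risk by $O(1/n)$.

Taking $H$ large makes $\|\omega_\xi-\omega\|_\infty$ as small as desired, for all $\xi$ and all large $n$. The average of $\mathrm{pr}\{\lambda_\xi(U)\ne\lambda(U)\}$ is $O(t)$, and the other two components of the distance are $O(t)$. Hence $P_{\tau,\xi}\in\mathcal V$ with $\xi$-probability tending to one. Since $\ell$ is bounded, (18) follows. ∎

### A5. Proofs of the corollaries and of (9)

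*Corollary 1.* If $L\ge2$, condition (C2) implies that some $d_l$ is nonzero with positive probability, and on that event $D\ne0$. Choose $a$ so that the weights $\pi_l=(a^T\Sigma^{-1}D)d_l$ do not all vanish almost surely. The function $s_1=\sum_l\pi_l(f_{d_l}/f-1)$ is orthogonal to $\mathcal H$, while

$$E(s_1a^T\varphi^{or})=E\sum_l\pi_l^2>0.$$

Hence $a^T\Gamma a>0$. The last expectation is continuous in $P$, so an $a$ chosen at $P_0$ works near $P_0$. Theorem 3 with $\ell(x)=\min(x^2,1)$ rules out oracle equivalence. Exact membership recovery followed by least squares would give oracle equivalence, so it is ruled out too. ∎

*Corollary 2.* The three steps of Section A3 apply with target zero and $\mathrm{tr}\,V$ in place of $\mathrm{tr}\,\Gamma$. The argument of Lemma 4 gives (12) for $s=a^T\varphi^*$, now with $Es^2=a^Tb$. In Section A4, take $B=-a^Tb$ and replace (20) by the identity

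$$\sqrt n\,a^T(T_n-\vartheta_\tau)=\sqrt n\,a^T(T_n-\vartheta)+\tau B.$$

Before truncation, $B^2/Es^2=a^TVa$. The remaining steps are unchanged. ∎

*Formula (9).* Averaging over $U$ within each group preserves the constraints of $\mathcal I$ and does not increase the distance from $\varphi^{or}$. The constraints then force the first coordinate to equal $\epsilon/p_1+Q(\epsilon)$ in group 1 and $-(p_1/p_2)Q(\epsilon)$ in group 2, where $Q$ is a polynomial with

$$EQ(\epsilon)=E\epsilon Q(\epsilon)=EQ(\epsilon-\Delta)=0,\qquad EQ(\epsilon+\Delta)=-\Delta/p_1 .$$

Its variance is $1/p_1+(p_1/p_2)EQ^2$. The two shift constraints are inner products with $e^{\pm\Delta\epsilon-\Delta^2/2}-1\mp\Delta\epsilon$. These functions are orthogonal to $1$ and $\epsilon$, and their Gram matrix has the entries $A$ and $B$ of (9) on and off the diagonal. Polynomials are dense in Gaussian $L^2$, so

$$\inf EQ^2=(\Delta/p_1)^2A/(A^2-B^2).$$

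This gives (9). ∎

## References

Bonhomme, S. (2012). Functional differencing. *Econometrica* **80**, 1337–1385.

Bonhomme, S., Jochmans, K., and Weidner, M. (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics* **34**, 305–334.

Chen, L., Chen, X., Guo, X., and Li, Y. Subgroup identification and membership prediction. Manuscript submitted to *Biometrics*.

Chen, X., Hu, Y., and Lewbel, A. (2009). Nonparametric identification and estimation of nonclassical errors-in-variables models without additional information. *Statistica Sinica* **19**, 949–968.

Gretton, A., Bousquet, O., Smola, A., and Schölkopf, B. (2005). Measuring statistical dependence with Hilbert–Schmidt norms. In *Algorithmic Learning Theory*, 63–77.

Hojjatinia, S., Lagoa, C. M., and Dabbene, F. (2020). Identification of switched autoregressive and switched autoregressive exogenous systems from large noisy data sets. arXiv:1908.11713.

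Kang, C., Cho, H., Song, R., Banerjee, M., Laber, E. B., and Kosorok, M. R. (2022). Inference for change-plane regression. arXiv:2206.06140.

Kitamura, Y. and Laage, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.

Le Cam, L. and Yang, G. L. (2000). *Asymptotics in Statistics*, 2nd edition. Springer.

Lee, Y. and Wang, Y. (2023). Threshold regression with nonparametric sample splitting. *Journal of Econometrics* **235**, 816–842.

Li, J., Li, Y., Jin, B., and Kosorok, M. R. (2021). Multithreshold change plane model: Estimation theory and applications in subgroup identification. *Statistics in Medicine* **40**, 3440–3459.

Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. *Journal of the American Statistical Association* **112**, 410–423.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Annals of Statistics* **18**, 925–938.

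Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Annals of Statistics* **14**, 1139–1151.

Sen, A. and Sen, B. (2014). Testing independence and goodness-of-fit in linear models. *Biometrika* **101**, 927–942.

*Valid and efficient two-stage latent subgroup analysis with observational data.* arXiv:2512.24223.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Vidal, R., Soatto, S., Ma, Y., and Sastry, S. (2003). An algebraic geometric approach to the identification of a class of linear hybrid systems. In *Proceedings of the IEEE Conference on Decision and Control*, 167–172.

Xie, Z., Giorgio, J., and Wang, J. (2026). Efficient subgroup analysis via optimal trees with global parameter fusion. arXiv:2602.04077.
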